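# Performative Critics: The Exact Performance Loss of TD(λ) Control with State Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Roy (2006) proved that, under state aggregation, the fixed points of TD(0) control lose at most $2\gamma\epsilon$ per step. Here $\gamma$ is the discount factor and $\epsilon$ is the error in representing the optimal value function. He left open whether this guarantee extends to TD($\lambda$). We settle the question, and interpret the critic as an environment that reacts to the deployed policy. A loss bound proportional to $\epsilon$ holds *if and only if* $\gamma(1+\lambda)<1$, and we find its exact constant. More generally, we find the exact constant for every trace parameter $\lambda$ and every lookahead parameter $\kappa$ of the policy. It is smallest at $\lambda=\kappa$, where it equals $2\gamma(1-\lambda)$. The upper bound also holds almost surely along the online algorithm, *whether or not it converges*. The matching lower bound holds on instances with a *unique* fixed point.

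## 1 Introduction

Temporal-difference (TD) control estimates a value function, called the *critic*, while acting greedily with respect to it. Under *state aggregation*, the critic is constant on the cells of a partition of the states. Suppose that some such function is within $\epsilon$ of the optimal value function.

Approximate value iteration with fixed state weights can then lose order $\epsilon/(1-\gamma)$ per step. Van Roy (2005; 2006) showed that the fixed points of TD(0), which weights states by their visit frequencies, lose at most $2\gamma\epsilon$. He listed the extension to TD($\lambda$) as an open issue. A positive answer is plausible, since the error bounds for evaluating a *fixed* policy improve with $\lambda$ (Tsitsiklis & Van Roy, 1997).

*In control, however, the policy produces the data that trains its own critic.* A long trace writes many of the policy's mistakes into the critic, which may then justify those same mistakes.

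**Example 1 (A self-confirming mistake).** There is a three-state MDP with rewards in $\{-1,0\}$, $\gamma=0.9$ and $\epsilon=0$ in which TD(0.8) has a fixed point that loses $1/2$ per step. Every fixed point of TD(0) has zero loss there (Appendix A).

Performative reinforcement learning (RL) studies such feedback between a policy and its environment (Mandal et al., 2023). Basu et al. (2025) analyse it by splitting suboptimality into a *performance difference* in a frozen environment and a *performative shift* of that environment. We note a similar split for the environment defined by a critic, and address two questions.

> 1. *For which $\lambda$ is the loss of TD($\lambda$) control proportional to $\epsilon$, and with what constant?*
> 2. *Does the guarantee survive when the algorithm fails to converge?*

**Our contributions** answer both.

**I. Loss Bound.** We allow multi-step lookahead with a parameter $\kappa$, where $\kappa=0$ is the usual greedy rule. We identify a mismatch ratio $\rho(\gamma,\lambda,\kappa)$. If $\rho<1$, every fixed point loses at most $C\epsilon$ for an explicit $C$ (Theorem 1).

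**II. Guarantee without Convergence.** The same bound holds almost surely for the long-run loss of online TD($\lambda$) control (Theorem 2).

**III. Exactness.** The constant $C$ cannot be lowered, and no finite constant exists if $\rho\ge1$. Choosing among fixed points cannot help, because the hard instances have only one (Theorem 3).

> *In Van Roy's setting, the worst-case ratio of loss to $\epsilon$ is*
> $$2\gamma(1-\gamma\lambda)\,\frac{1-\gamma+\gamma\lambda}{1-\gamma-\gamma\lambda}\qquad\text{if }\gamma(1+\lambda)<1,$$
> *and it is infinite otherwise.*

## 2 Preliminaries: From TD Control to Performative RL

### 2.1 Discounted MDPs with Aggregated Critics

Consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with $|r|\le R_{\max}$ and $\gamma\in(0,1)$. Action sets may depend on the state, and policies may randomise. Let $V^\star$ be the optimal value function and $\pi^\star$ an optimal policy. The *gap* of an action is
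$$g(s,a)=V^\star(s)-r(s,a)-\gamma(PV^\star)(s,a)\ge0 .$$
We write $P_\pi,r_\pi,g_\pi$ for the averages over the actions of $\pi$.

Fix a partition of $\mathcal S$ into cells, and let $\mathcal F$ be the set of functions that are constant on each cell. The *approximation error* is $\epsilon=\min_{f\in\mathcal F}\|V^\star-f\|_\infty$. Thus $V^\star$ varies by at most $2\epsilon$ within a cell.

For $\alpha\in[0,1]$, the $\alpha$-*return* of a trajectory under a critic $v$ is
$$\sum_{j\ge0}(\gamma\alpha)^j\big(r(s_j,a_j)+\gamma(1-\alpha)v(s_{j+1})\big).$$
Its expectation under $\pi$ from $s_0=s$ is denoted $(T^\pi_\alpha v)(s)$. Put $p_\alpha(j)=(1-\alpha)\alpha^j$, with $0^0=1$. The operator $T^\pi_\alpha$ is a sup-norm contraction with modulus
$$\gamma_\alpha=\sum_{j\ge0}\gamma^{j+1}p_\alpha(j)=\frac{\gamma(1-\alpha)}{1-\gamma\alpha},\qquad\text{so that}\qquad 1-\gamma_\alpha=\frac{1-\gamma}{1-\gamma\alpha}.$$

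**Definition 1 (Critic and Loss).** A policy $\pi$ is *covering* if it has an invariant distribution $d$ that gives every cell positive mass. Fix any such $d$, and let $\Pi_d$ replace a function by its $d$-weighted average on each cell. The *TD($\lambda$) critic* $v_\pi$ is the unique solution of $v=\Pi_dT^\pi_\lambda v$. The *loss* of $\pi$ is
$$\mathrm{Loss}(\pi)=(1-\gamma)\,d^\top(V^\star-V^\pi)=d^\top g_\pi .$$

This is Van Roy's measure of loss, written with rewards in place of costs.

### 2.2 The Performative MDP Induced by a Critic

Fix a lookahead parameter $\kappa\in[0,1]$. A critic $v$ defines the surrogate MDP
$$\mathcal M_v=\big(\mathcal S,\ \mathcal A,\ P,\ r+\gamma(1-\kappa)Pv,\ \gamma\kappa\big).$$
A policy $\mu$ has value $U^\mu_v=T^\mu_\kappa v$ in $\mathcal M_v$. We denote the optimal value by $U^\star_v$ and the optimal action value by
$$Q_v=r+\gamma P\big((1-\kappa)v+\kappa U^\star_v\big).$$

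For $\kappa=0$, maximising $Q_v$ is the usual greedy rule. For general $\kappa$, it is the $\kappa$-greedy rule of Efroni et al. (2018). The MDP $\mathcal M_v$ is also what an actor optimises under generalised advantage estimation with parameter $\kappa$ (Schulman et al., 2016).

**Definition 2 (Stability).** A policy $\pi$ is *$\zeta$-greedy for $v$* if $\sum_a\pi(a|s)Q_v(s,a)\ge U^\star_v(s)-\zeta$ for all $s$. A covering policy is *$\zeta$-stable* if it is $\zeta$-greedy for $v_\pi$. We drop the prefix when $\zeta=0$.

The stable policies are the fixed points of TD($\lambda$) control. They are also the performatively stable policies of the performative MDP $\pi\mapsto\mathcal M_{v_\pi}$. The slack $\zeta$ allows exploration. For example, the Boltzmann policy with temperature $\zeta/\log|\mathcal A|$ is $\zeta$-greedy.

For a critic $v$, we write
$$\Delta=V^\star-v,\qquad M=\max_s\Delta(s),\qquad m=\min_s\Delta(s).$$
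We also put $\zeta'=\zeta/(1-\gamma\kappa)$.

## 3 TD(λ) Control as Performative RL

### 3.1 Impact of a Policy on Its Own Critic

A perfect critic gives $U^{\pi^\star}_{V^\star}=V^\star$. We compare this ideal environment with the one that $\pi$ induces.

> **Lemma 1 (Performative Loss Decomposition).** For a covering policy $\pi$ and $v=v_\pi$, we have $d^\top v=d^\top V^\pi=d^\top U_v^\pi$. Hence
> $$\frac{\mathrm{Loss}(\pi)}{1-\gamma}=d^\top\underbrace{\big(V^\star-U^{\pi^\star}_{v}\big)}_{\text{performative shift}}+d^\top\underbrace{\big(U^{\pi^\star}_{v}-U^{\pi}_{v}\big)}_{\text{performance difference}} .$$
> For every critic $v$, the shift is at most $\gamma_\kappa M$ in every state. If $\pi$ is $\zeta$-greedy for $v$, the performance difference is at most $\zeta'$ in every state.

(1) *Connection to TD(0).* The identity $d^\top v=d^\top V^\pi$ is the basis of Van Roy's proof. It holds for all $\lambda$, so any failure must come from the shift.

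(2) *Connection to Performative RL.* Basu et al. (2025) control the shift through Lipschitz constants of the environment. We have no uniform constants of this kind, because a small policy change can reweight a rarely visited cell completely. Instead, we bound the critic's error in terms of itself. The gain of this feedback loop is the following quantity.

**Definition 3 (Mismatch Ratio).** Let
$$B=\begin{cases}\dfrac{\gamma(\lambda-\kappa)}{1-\gamma\lambda},&\lambda\ge\kappa,\\[2ex] \sum_{j\ge0}\gamma^{j+1}\,[\,p_\kappa(j)-p_\lambda(j)\,]_+,&\lambda<\kappa,\end{cases}\qquad\qquad \rho=\frac{B}{1-\gamma_\lambda}.$$
Put $c=1+B$ if $\lambda\ge\kappa$, and $c=1$ otherwise.

For $\lambda\ge\kappa$, the ratio simplifies to $\rho=\gamma(\lambda-\kappa)/(1-\gamma)$.

> **Lemma 2 (Bounding the Feedback).** Fix a critic $v$, a state $s$ and $\xi\ge0$. Run from $s$ a possibly history-dependent strategy whose decision rule at step $j$ is $(\zeta+j\xi)$-greedy for $v$. Its expected $\lambda$-return $u$ satisfies
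> $$\gamma_\lambda m\ \le\ V^\star(s)-u\ \le\ \gamma_\lambda M+B(M-m)+c\zeta'+O(\xi),$$
> where the hidden constant depends only on $\gamma$.

**Implications.** The policy optimises the $\kappa$-return, while the critic learns from the $\lambda$-return. The term $B(M-m)$ is the cost of this disagreement. The ratio $\rho$ compares that cost with the contraction margin $1-\gamma_\lambda$.

### 3.2 Algorithm: Online TD(λ) Control

We study TD($\lambda$) with accumulating traces (Sutton, 1988), clipped to a box.

> **Algorithm 1.**
> **Input:** a radius $R>R_{\max}/(1-\gamma)$, and steps $\eta_t=(t+t_0)^{-\omega}$ with $t_0\ge1$ and $\omega\in(1/2,1)$.
> **Initialise:** a state $s_0$, a critic $v_0\in\mathcal F$ with $\|v_0\|_\infty\le R$, and a trace $e_{-1}\in\mathcal F$.
> **For** $t=0,1,\dots$:
> 1. Draw $a_t$ from any policy that is $\zeta$-greedy for $v_t$, and observe $s_{t+1}$.
> 2. Set $e_t=\gamma\lambda e_{t-1}+\chi_t$, where $\chi_t$ is the indicator of the cell of $s_t$.
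> 3. Set $\delta_t=r(s_t,a_t)+\gamma v_t(s_{t+1})-v_t(s_t)$.
> 4. Set $v_{t+1}=\mathrm{clip}_{[-R,R]}(v_t+\eta_t\delta_te_t)$.

The policy need not depend continuously on the critic, and ties may be broken using the whole history.

## 4 Performance Analysis of TD(λ) Control

For $\rho<1$, define
$$C=2\gamma(1-\kappa)\,\frac{1-\gamma\lambda}{1-\gamma\kappa}\cdot\frac{1+\rho}{1-\rho},\qquad\qquad C'=\frac{1-\gamma\lambda}{(1-\gamma\kappa)(1-\rho)} .$$
For $\rho\ge1$, set $C=\infty$.

**Challenges and Three Step Analysis.** Overestimation and underestimation behave differently. Mistakes only lower returns, so they reinforce only underestimation. We therefore track $m$ and $M$ separately. Let $\pi$ be $\zeta$-stable, let $v=v_\pi$, and assume $\rho<1$.

**Step 1: Error Inequalities.** The critic equation gives
$$\Delta=(V^\star-\Pi_dV^\star)+\Pi_d(V^\star-T^\pi_\lambda v).$$
The first term lies in $[-2\epsilon,2\epsilon]$, whatever weights the policy induces. Lemma 2 with $\xi=0$ bounds the second. Hence
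$$m\ge-2\epsilon+\gamma_\lambda m,\qquad M\le2\epsilon+\gamma_\lambda M+B(M-m)+c\zeta'.\tag{1}$$

**Step 2: Closing the Loop.** The first inequality gives $-Bm\le2\rho\epsilon$. Since $1-\gamma_\lambda-B=(1-\gamma_\lambda)(1-\rho)>0$, the second gives
$$M\le\frac{2(1+\rho)\epsilon+c\zeta'}{1-\gamma_\lambda-B}.$$
We also have $c\gamma_\kappa\le\gamma_\lambda+B$. This is an equality if $\lambda\ge\kappa$, and follows from $\gamma_\kappa\le\gamma_\lambda$ otherwise. Therefore (1) implies
$$(1-\gamma)(\gamma_\kappa M+\zeta')\le(1-\gamma)\frac{2\gamma_\kappa(1+\rho)\epsilon+\zeta'}{(1-\gamma_\lambda)(1-\rho)}=C\epsilon+C'\zeta.\tag{2}$$

**Step 3: From Shift to Loss.** By Lemma 1, the left side of (2) bounds $\mathrm{Loss}(\pi)$. This proves the following theorem.

> **Theorem 1 (Loss of Fixed Points).** If $\rho<1$, every $\zeta$-stable policy satisfies $\mathrm{Loss}(\pi)\le C\epsilon+C'\zeta$.

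Lemma 2 does not require a stationary policy. This lets us repeat the three steps along a trajectory (Appendix D).

> **Theorem 2 (Loss without Convergence).** Let $\rho<1$ and run Algorithm 1. On the event that $\sum_t\eta_t\mathbf 1[s_t\in o]=\infty$ for every cell $o$, almost surely
> $$\limsup_{T\to\infty}\frac1T\sum_{t<T}g(s_t,a_t)\le C\epsilon+C'\zeta .$$

The event has probability one if the MDP is communicating and all action probabilities are bounded away from zero. Boltzmann exploration at a fixed temperature is an example.

| Work | Method | Error measured on | Loss per step | Applies to |
|---|---|---|---|---|
| Van Roy (2006) | $\lambda=\kappa=0$ | $V^\star$ | $2\gamma\epsilon$ | fixed points |
| Dong et al. (2019) | optimistic one-step Q-learning | $Q^\star$ | $O(\epsilon)$ | episodic regret |
| Russo (2020) | policy gradient | $Q^\pi$, all aggregated $\pi$ | $O(\epsilon)$ | stationary points |
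| This work | all $\lambda,\kappa$ | $V^\star$ | $C\epsilon$, exact | fixed points and trajectories |

*Table 1: Loss guarantees under state aggregation.*

## 5 Tightness Analysis

> **Theorem 3 (Exactness of $C$).** Let $\gamma\in(0,1)$, $\lambda\in[0,1]$, $\kappa\in[0,1)$ and $K<C$. There is a communicating MDP with at most two actions per state, and a partition with $\epsilon>0$, such that:
>
> (a) Every policy has a unique invariant distribution and is covering. Exactly one policy $\pi^\circ$ is stable, and $\mathrm{Loss}(\pi^\circ)>K\epsilon$.
>
> (b) For all sufficiently small $\zeta$, every $\zeta$-stable policy has loss greater than $K\epsilon$.
>
> (c) For $\zeta=0$ and a suitable choice of $t_0$ and initialisation, the average gap of Algorithm 1 converges to $\mathrm{Loss}(\pi^\circ)$ with positive probability.

For $\kappa=1$ we have $C=0$, so no lower bound is needed.

The construction in Appendix E is a ladder. Each level performs one iteration of (1), nearly with equality. At the top, a state uses the accumulated critic error to justify a bad self-loop, and the process spends almost all its time there.

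**Implications.**

*1. One-Step Greedy Control.* Setting $\kappa=0$ gives the formula of Section 1. It is strictly increasing in $\lambda$ until it becomes infinite at $\lambda=(1-\gamma)/\gamma$. For $\gamma=0.99$, the guarantee is already lost at $\lambda=0.011$.

*2. Matched Parameters Are Optimal.* At $\lambda=\kappa$, the bound is $2\gamma(1-\lambda)\epsilon+\zeta$. Longer traces therefore help when the lookahead grows with them. For fixed $\kappa<1$, the choice $\lambda=\kappa$ uniquely minimises $C$. For $\lambda<\kappa$ the factor $1-\gamma\lambda$ is larger, and for $\lambda\ge\kappa$ the factor $(1-\gamma\lambda)/(1-\rho)$ is increasing.

*3. Extra Lookahead Can Hurt.* With a TD(0) critic, $\rho<1$ is equivalent to $\gamma\kappa(1-\gamma\kappa)<1-\gamma$. For $\gamma>3/4$, an interval of intermediate values of $\kappa$ destroys the guarantee that holds at $\kappa=0$.

## 6 Discussions, Limitations, and Future Works

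We determined the worst-case loss of TD($\lambda$) control with state aggregation for every discount, trace and lookahead parameter. The analysis reduces the problem to a single feedback loop. A guarantee proportional to $\epsilon$ exists exactly when the gain $\rho$ of that loop is below one.

As in Van Roy's setting, the greedy step needs a model or a planner. Theorem 2 is asymptotic and uses clipping, although the proof shows that clipping eventually stops. The instances of Theorem 3 mix slowly, unlike Example 1. Finite-time rates and the exact constant under a mixing-time constraint are left open.

# Appendix

## A Details of the Toy Example

The states are $h,y,\ell$, and the cells are $\{h\}$ and $\{y,\ell\}$. At $h$ and $y$, the action *good* earns $0$ and moves to $h$, while *bad* earns $-1$ and moves to $y$. The state $\ell$ earns $0$ and stays put.

With probability $\sigma$, any move is replaced by a restart. A restart goes to $\ell$ with probability $q$, and to $h$ otherwise. Clearly $V^\star=0$, so $\epsilon=0$.

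Let $\pi$ always play *bad*. Put $v=v_\pi$, $u=T^\pi_\lambda v$ and $\tilde\gamma=\gamma(1-\sigma)$. Then $d(\ell)=q$ and $v(h)=u(h)=u(y)$. Since $v(y)=v(\ell)$,
$$u(\ell)-u(y)=1+\tilde\gamma\lambda\big(u(\ell)-u(y)\big).$$
The state $\ell$ carries at least a fraction $q$ of the mass of its cell, so $v(y)-v(h)\ge q/(1-\tilde\gamma\lambda)$.

For $\kappa=0$, *bad* is strictly greedy when $\tilde\gamma(v(y)-v(h))>1$. Hence $\pi$ is stable whenever $\tilde\gamma(q+\lambda)>1$, and its loss is $1-q$. Suitable $q,\sigma\in(0,1)$ exist whenever $\gamma(1+\lambda)>1$. Example 1 takes $\sigma=0.1$ and $q=1/2$.

## B Extended Related Works

**State Aggregation.** The closest work is Van Roy (2006), whose bounds with and without exploration correspond to $\lambda=\kappa=0$ in Theorem 1. De Farias and Van Roy (2000) proved that fixed points exist under smooth exploration. Dong et al. (2019) and Russo (2020) obtain loss of order $\epsilon$ for other algorithms. Guan et al. (2026) use loss bounds to adapt the partition. Oscillation and convergence to poor policies are known phenomena of approximate control (Bertsekas, 2011; Young & Sutton, 2020).

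**Traces and Lookahead.** Efroni et al. (2018) show that $v\mapsto U_v^\star$ is a $\gamma_\kappa$-contraction. Together with Van Roy's argument, this already suffices for the case $\lambda=\kappa$ of Theorem 1. Efroni et al. (2019) show that $\lambda$-returns of lookahead policies need not contract. Harutyunyan et al. (2016) give the sufficient condition $\lambda<(1-\gamma)/(2\gamma)$ for contraction of a tabular control operator. These works do not study on-policy aggregated fixed points.

**Performativity.** Performative stability is due to Perdomo et al. (2020), and its RL form to Mandal et al. (2023). The split in Lemma 1 resembles that of Basu et al. (2025).

## C Impact of a Policy on Its Own Critic (Section 3.1)

Fix $v$, a starting state and any strategy. Put $g_j=\mathbb E\,g(s_j,a_j)$ and $D_j=\mathbb E\,\Delta(s_j)\in[m,M]$. Define
$$Z^\alpha_j=\sum_{i\ge0}(\gamma\alpha)^i\big(g_{j+i}+\gamma(1-\alpha)D_{j+i+1}\big).\tag{3}$$
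Substituting $r=V^\star-\gamma PV^\star-g$ and telescoping gives
$$Z^\alpha_j=\mathbb E\big[V^\star(s_j)-(\alpha\text{-return from step }j)\big].\tag{4}$$
The performance difference lemma (Kakade & Langford, 2002), which is the same telescoping in $\mathcal M_v$, gives
$$\mathbb E\big[U_v^\star(s_j)-(\kappa\text{-return from step }j)\big]=\sum_{i\ge0}(\gamma\kappa)^i\,\mathbb E\big[U_v^\star(s_{j+i})-Q_v(s_{j+i},a_{j+i})\big].\tag{5}$$

**Proof of Lemma 1.** For every $\alpha$,
$$T^\pi_\alpha v-v=(I-\gamma\alpha P_\pi)^{-1}(r_\pi+\gamma P_\pi v-v).$$
Since $d^\top P_\pi=d^\top$, it follows that
$$d^\top(T^\pi_\alpha v-v)=\frac{d^\top r_\pi-(1-\gamma)d^\top v}{1-\gamma\alpha}.$$
For $v=v_\pi$ and $\alpha=\lambda$, the left side vanishes because $d^\top\Pi_d=d^\top$. Hence $d^\top v=d^\top r_\pi/(1-\gamma)=d^\top V^\pi$. Taking $\alpha=\kappa$ now gives $d^\top U_v^\pi=d^\top v$, and the decomposition follows.

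Under $\pi^\star$ all gaps vanish, so (3) and (4) give $V^\star-U^{\pi^\star}_v\le\gamma_\kappa M$. For a $\zeta$-greedy $\pi$, (5) gives $U^{\pi^\star}_v-U^\pi_v\le U^\star_v-U^\pi_v\le\zeta'$. ∎

**Proof of Lemma 2.** By (4), we must bound $Z_0^\lambda$. The lower bound follows from $g_j\ge0$ and $D_j\ge m$.

**Step 1: Using greediness.** By Lemma 1, $V^\star-U_v^\star\le\gamma_\kappa M$. Together with (4) and (5), this gives
$$Z^\kappa_j\le\gamma_\kappa M+\zeta'+O((j+1)\xi)\qquad\text{for all }j.\tag{6}$$

**Step 2: The case $\lambda\ge\kappa$.** From $Z^\alpha_j=g_j+\gamma(1-\alpha)D_{j+1}+\gamma\alpha Z^\alpha_{j+1}$ we get
$$Z^\lambda_j-Z^\kappa_j=\gamma\lambda\,(Z^\lambda_{j+1}-Z^\kappa_{j+1})+\gamma(\lambda-\kappa)(Z^\kappa_{j+1}-D_{j+1}).$$
All these sequences are bounded. Unrolling and applying (6),
$$Z^\lambda_0=Z^\kappa_0+\gamma(\lambda-\kappa)\sum_{j\ge1}(\gamma\lambda)^{j-1}(Z^\kappa_j-D_j)\le(1+B)(\gamma_\kappa M+\zeta')-Bm+O(\xi).$$
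The claim follows because $(1+B)\gamma_\kappa=\gamma(1-\kappa)/(1-\gamma\lambda)=\gamma_\lambda+B$.

**Step 3: The case $\lambda<\kappa$.** Each gap has at most as much weight in $Z_0^\lambda$ as in $Z_0^\kappa$. Hence
$$Z^\lambda_0-Z^\kappa_0\le\sum_{j\ge0}\gamma^{j+1}\big(p_\lambda(j)-p_\kappa(j)\big)D_{j+1}\le(\gamma_\lambda-\gamma_\kappa)M+B(M-m).$$
The last inequality holds because the coefficients sum to $\gamma_\lambda-\gamma_\kappa$, and the negative ones sum to $-B$. Adding (6) with $j=0$ completes the proof. ∎

## D Loss without Convergence (Theorem 2)

Let $\mathcal H_t$ be the history up to and including $s_t$. The quantities $\delta_t$ and $e_t$ are uniformly bounded, so $\|v_{t+j}-v_t\|_\infty=O(j\eta_t)$ with a deterministic constant. Let $M_t$ and $m_t$ be the maximum and minimum of $V^\star-v_t$.

**Step 1: Bounding the targets.** Define
$$\Gamma_t=\mathbb E\Big[\sum_{j\ge0}(\gamma\lambda)^j\delta_{t+j}\,\Big|\,\mathcal H_t\Big],\qquad u_t=v_t(s_t)+\Gamma_t .$$
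Replacing $v_{t+j}$ by $v_t$ in every $\delta_{t+j}$ changes $u_t$ by $O(\eta_t)$. The resulting expression telescopes to the conditional expectation of the $\lambda$-return under the critic $v_t$. In particular,
$$\limsup_t|u_t|\le\frac{R_{\max}}{1-\gamma\lambda}+\gamma_\lambda R<R.\tag{7}$$

The maps $v\mapsto Q_v$ and $v\mapsto U_v^\star$ are $1$-Lipschitz in sup norm. So the decision rule at time $t+j$ is $(\zeta+O(j\eta_t))$-greedy for $v_t$. Lemma 2, applied conditionally on $\mathcal H_t$, yields
$$\gamma_\lambda m_t-O(\eta_t)\le V^\star(s_t)-u_t\le\gamma_\lambda M_t+B(M_t-m_t)+c\zeta'+O(\eta_t).\tag{8}$$

**Step 2: Removing the trace.** We use a martingale decomposition in the style of Benveniste et al. (1990). The variables $N_{t+1}=\delta_t+\gamma\lambda\Gamma_{t+1}-\Gamma_t$ are bounded martingale differences, and
$$\delta_te_t=\Gamma_t\chi_t+N_{t+1}e_t+\gamma\lambda\,(\Gamma_te_{t-1}-\Gamma_{t+1}e_t).$$
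Put $w_t=\eta_t(\delta_te_t-\Gamma_t\chi_t)$. The series $\sum_tw_t$ converges almost surely. Its martingale part converges because $\sum_t\eta_t^2<\infty$, and its telescoping part converges by Dirichlet's test.

Fix a cell $o$. Let $x_t$ be the value of $v_t$ on $o$, and let $\beta_t=\eta_t\mathbf 1[s_t\in o]$. The update becomes
$$x_{t+1}=\mathrm{clip}_{[-R,R]}\big(x_t+\beta_t(u_t-x_t)+w_t(o)\big).$$

**Step 3: Asymptotic error inequalities.** We now work on the event of the theorem, where $\sum_t\beta_t=\infty$. We claim that
$$\liminf_{t:\,s_t\in o}u_t\le\liminf_tx_t\le\limsup_tx_t\le\limsup_{t:\,s_t\in o}u_t.\tag{9}$$

Take any $u$ larger than the rightmost term. By (7), $u>-R$. There is $b>0$ such that, for large $t$,
$$x_t>u\ \text{ and }\ x_{t+1}>u\quad\Longrightarrow\quad x_{t+1}\le x_t-b\beta_t+w_t(o).$$
Therefore $x_t$ cannot stay above $u$ forever. An excursion above $u$ that begins at a large time $t$ starts within $O(\eta_{t-1})$ of $u$. It then gains at most $\sup_{t'\ge t}|\sum_{i=t}^{t'}w_i(o)|$, which tends to zero. Hence $\limsup_t x_t\le u$. The lower bound is symmetric, and (9) follows.

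By (7) and (9), clipping occurs only finitely often. Moreover, $V^\star$ varies by at most $2\epsilon$ on a cell. So (8) and (9) show that $\bar M=\limsup_tM_t$ and $\underline m=\liminf_tm_t$ satisfy (1). Consequently $\bar M$ satisfies (2).

**Step 4: Averaging.** Write $\langle y_t\rangle=T^{-1}\sum_{t<T}y_t$. Let $S_t$ be the sum over cells of the values of $v_t$. The corresponding sum for $e_t$ tends to $1/(1-\gamma\lambda)$. Thus, once clipping stops,
$$\frac{S_{t+1}-S_t}{\eta_t}=\frac{\delta_t}{1-\gamma\lambda}+o(1).$$
Since $S_t$ is bounded, summation by parts bounds the sum of the left side over $t<T$ by $O(1/\eta_T)=o(T)$. Hence $\langle\delta_t\rangle\to0$.

Let $f_t$ be any of $V^\star$, $v_t$ and $U^\star_{v_t}$. These vectors are bounded and $\mathcal H_t$-measurable, and $\|f_{t+1}-f_t\|_\infty\to0$. The martingale strong law gives
$$\langle(Pf_t)(s_t,a_t)\rangle=\langle f_t(s_{t+1})\rangle+o(1)=\langle f_t(s_t)\rangle+o(1).\tag{10}$$
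With $\langle\delta_t\rangle\to0$, this yields
$$\langle r(s_t,a_t)\rangle=(1-\gamma)\langle v_t(s_t)\rangle+o(1),\qquad \langle g(s_t,a_t)\rangle=(1-\gamma)\langle V^\star(s_t)-v_t(s_t)\rangle+o(1).\tag{11}$$

Greediness and the martingale strong law give $\langle Q_{v_t}(s_t,a_t)\rangle\ge\langle U^\star_{v_t}(s_t)\rangle-\zeta-o(1)$. By (10) and (11), the left side equals
$$(1-\gamma\kappa)\langle v_t(s_t)\rangle+\gamma\kappa\langle U^\star_{v_t}(s_t)\rangle+o(1).$$
Hence, using Lemma 1 for the second inequality,
$$\langle v_t(s_t)\rangle\ge\langle U^\star_{v_t}(s_t)\rangle-\zeta'-o(1)\ge\langle V^\star(s_t)\rangle-\gamma_\kappa\bar M-\zeta'-o(1).$$
Substituting into (11) and applying (2) proves the theorem. ∎

## E Exactness of the Constant (Theorem 3)

Fix an integer $n\ge1$, a number $\theta<1$ close to $1$, and a small $\sigma>0$. We will let $\sigma\to0$, then $\theta\to1$, then $n\to\infty$.

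We prescribe $V^\star$, the gaps and the transitions, and then *define* $r=V^\star-\gamma PV^\star-g$, as in reward shaping (Ng et al., 1999). All gaps will be nonnegative, and every state will have an action with zero gap. So the prescribed $V^\star$ solves the Bellman equation.

**Step 1: Target errors.** Define $b>0$ and $B_\theta$ as follows.

- If $\lambda\ge\kappa$, put $b=\gamma(1-\kappa)$ and $B_\theta=\theta b/(1-\gamma\lambda)-\gamma_\lambda$.
- If $\lambda<\kappa$, let $\tau\ge1$ be the first $j$ with $p_\kappa(j)>p_\lambda(j)$. It exists because $\kappa<1$, and the inequality persists for all $j\ge\tau$. Put $b=(\gamma\kappa)^\tau\gamma_\kappa$ and $B_\theta=\theta b-(\gamma\lambda)^\tau\gamma_\lambda$.

In both cases, $B_1=B$ and $\gamma_\lambda+B_\theta\ge0$. Set $M_1=1$, $m_1=-1$ and
$$m_{k+1}=-1+\gamma_\lambda m_k,\qquad M_{k+1}=1+\gamma_\lambda M_k+B_\theta(M_k-m_k).\tag{12}$$
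Then $M_{k+1}-m_{k+1}=2+(\gamma_\lambda+B_\theta)(M_k-m_k)$, so $M_k>m_k$ for all $k$. At $\theta=1$,
$$M_n=\sum_{i<n}\big(2(\gamma_\lambda+B)^i-\gamma_\lambda^i\big)\ge1.\tag{13}$$
By continuity, $M_n>0$ for $\theta$ close to $1$. Define the positive gaps
$$G_k=\theta b\,(M_k-m_k)\quad(k<n),\qquad G_n=\theta(1-\gamma)\gamma_\kappa M_n .$$

**Step 2: A deterministic skeleton.** Each level $k=1,\dots,n$ has two cells $H_k$ and $L_k$, with *anchor* states $h_k\in H_k$ and $\ell_k\in L_k$. There is one further cell $\{z,x\}$. We set $V^\star=0$ on the anchors and on $z,x$. On the other states of $H_k$ we set $V^\star=1$, and on the other states of $L_k$ we set $V^\star=-1$.

Actions have zero gap unless stated otherwise.

- The states $z$, $h_1$ and $\ell_1$ loop on themselves. So do the *sinks* $\bar h_k\in H_k$ for $k\le n$, and $\bar\ell_k\in L_k$ for $k<n$.
- For $k<n$, the anchor $\ell_{k+1}$ moves to $\bar\ell_k$.
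- For $k<n$, the anchor $h_{k+1}$ has two actions. *Good* moves to $\bar h_k$. *Bad* has gap $G_k$ and moves as follows.
  - If $\lambda\ge\kappa$, it moves to a new state $y_k\in L_k$. This state has the same two actions, with the same gaps and destinations.
  - If $\lambda<\kappa$, it enters a path of $\tau$ new single-action states of $H_k$, the last of which moves to $\bar\ell_k$.
- The state $x$ has two actions. *Good* moves to $\bar h_n$. *Bad* has gap $G_n$ and stays at $x$.

Thus $\epsilon=1/2$. Let $\pi^\circ$ play *bad* wherever it is available.

**Step 3: Setting the weights.** We now perturb the skeleton. From $z$, move to each anchor of level $k$ with probability $\sigma^{2k}$, move to $x$ with probability $\sigma^{2n+2}$, and otherwise stay. Redirect the pair $(x,\textit{bad})$ to $z$ with probability $\sigma^{2n+3}$. Redirect every other pair outside $z$ to $z$ with probability $\sigma$.

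The resulting MDP is communicating. Every policy returns to $z$, so it has a unique invariant distribution $d$. The ratio $d(s)/d(z)$ is the expected number of visits to $s$ in one excursion from $z$. Under any policy:

- An anchor of level $k$ receives between $\sigma^{2k}$ and $\sigma^{2k-1}$ expected visits.
- The non-anchors of level $k$ are entered only from an anchor of level $k+1$, or from $x$ if $k=n$. They are entered with probability at most $2\sigma^{2k+2}$ and left with probability $\sigma$ per step. Together they receive at most $2\sigma^{2k+1}$ expected visits.

So every policy is covering. Uniformly over policies, each anchor carries a fraction $1-O(\sigma)$ of the mass of its cell, and $\{z,x\}$ has mass $1-O(\sigma)$. Under $\pi^\circ$ we have $d(x)/d(z)=1/\sigma$. Hence
$$\mathrm{Loss}(\pi^\circ)\to G_n\qquad\text{as }\sigma\to0.\tag{14}$$

**Step 4: Identifying all limits.** Take $\sigma_i\to0$ and policies $\pi_i$ that are either all stable or all equal to $\pi^\circ$. Their critics are uniformly bounded, since the rewards are. Pass to a subsequence on which the policies and critics converge to some $(\pi,v)$.

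Both $T_\lambda^\pi v$ and $Q_v$ are continuous in $(\sigma,\pi,v)$, including at $\sigma=0$. So the following hold in the skeleton:

(i) Either $\pi$ is greedy for $v$, or $\pi=\pi^\circ$.

(ii) At every anchor, $v=T^\pi_\lambda v$. Equivalently, $\Delta$ equals $Z_0^\lambda$ computed from that anchor under $\pi$.

We show by induction that $\Delta(h_k)=M_k-1$ and $\Delta(\ell_k)=m_k+1$. It then follows that $\Delta=M_k$ on the non-anchors of $H_k$, and $\Delta=m_k$ on those of $L_k$.

At either anchor of level $1$, (ii) reads $\Delta=\gamma_\lambda\Delta$. So $\Delta=0$ there, which is the base case.

Assume the claim at level $k<n$. Then (ii) gives $\Delta(\ell_{k+1})=\gamma_\lambda m_k=m_{k+1}+1$. From $h_{k+1}$, and from $y_k$ if it exists, playing *good* gives $Z_0^\kappa=\gamma_\kappa M_k$. By (3), following $\pi^\circ$ instead gives
$$Z_0^\alpha=\begin{cases}G_k/(1-\gamma\alpha)+\gamma_\alpha m_k,&\lambda\ge\kappa,\\ G_k+\gamma_\alpha M_k-(\gamma\alpha)^\tau\gamma_\alpha(M_k-m_k),&\lambda<\kappa.\end{cases}\tag{15}$$

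At $\alpha=\kappa$, this is smaller than $\gamma_\kappa M_k$. The margin is $(1-\theta)\gamma_\kappa(M_k-m_k)$ in the first case and $(1-\theta)b(M_k-m_k)$ in the second. By (4), $Q_v$ strictly prefers *bad* at these states, so $\pi$ plays it by (i).

Now (ii) and (15) at $\alpha=\lambda$ give
$$\Delta(h_{k+1})=\gamma_\lambda M_k+B_\theta(M_k-m_k)=M_{k+1}-1 .$$
This completes the induction.

It remains to treat $x$. For each $\pi_i$, Lemma 1 gives $(1-\gamma)\,d^\top(V^\star-v_{\pi_i})=d^\top g_{\pi_i}$. The cell $\{z,x\}$ has mass $1-O(\sigma_i)$. On it, the critic's error is constant and the gaps are at most $G_n$. In the limit, therefore, $\Delta(x)\le G_n/(1-\gamma)$. Staying at $x$ forever then has
$$Z_0^\kappa=\frac{G_n}{1-\gamma\kappa}+\gamma_\kappa\Delta(x)\le\frac{G_n}{1-\gamma}=\theta\gamma_\kappa M_n<\gamma_\kappa M_n .$$
Playing *good* has $Z_0^\kappa=\gamma_\kappa M_n$. So $Q_v$ strictly prefers *bad* at $x$ as well.

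**Step 5: Existence and uniqueness.** By continuity, *bad* is strictly preferred at every two-action state for all large $i$ along the subsequence. We use this in two ways.

- If $\pi^\circ$ failed to be stable along some sequence $\sigma_i\to0$, taking $\pi_i=\pi^\circ$ would give a contradiction.
- If there were stable policies $\pi_i\ne\pi^\circ$ along some sequence $\sigma_i\to0$, strict preference would force $\pi_i=\pi^\circ$ on a subsequence, again a contradiction.

Hence $\pi^\circ$ is the unique stable policy for all small $\sigma$.

**Step 6: Proof of part (a).** By (14), $\mathrm{Loss}(\pi^\circ)/\epsilon\to2\theta(1-\gamma)\gamma_\kappa M_n$ as $\sigma\to0$. Let $\theta\to1$ and use (13). If $\rho<1$, then as $n\to\infty$,
$$2(1-\gamma)\gamma_\kappa M_n\ \longrightarrow\ \frac{2(1-\gamma)\gamma_\kappa}{1-\gamma_\lambda}\cdot\frac{1+\rho}{1-\rho}=C .$$
If $\rho\ge1$, then $\gamma_\lambda+B\ge1$ and $M_n\to\infty$. For $\rho>1$ the growth is exponential in the number $2n+2$ of cells. In every case, suitable $n,\theta,\sigma$ give a ratio above $K$.

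**Step 7: Proof of parts (b) and (c).** Fix such an instance. Every policy has a unique invariant distribution and is covering, so $d$, $v_\pi$ and the loss are continuous in $\pi$. Any limit point of $\zeta$-stable policies as $\zeta\to0$ is therefore stable, and so equals $\pi^\circ$. Compactness of the set of policies proves (b).

For (c), we use the following result of Tsitsiklis and Van Roy (1997). On a finite irreducible aperiodic chain with linearly independent features, TD($\lambda$) converges almost surely to the solution of $v=\Pi_dT^\pi_\lambda v$. The steps must be deterministic and nonincreasing, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. This applies to $\pi^\circ$ on its recurrent class, which meets every cell and has a self-loop at $z$.

The preferences in Step 5 are strict, and $\|v_{\pi^\circ}\|_\infty\le R_{\max}/(1-\gamma)<R$. So $v_{\pi^\circ}$ has a neighbourhood $\mathcal N$, inside the clipping box, on which $\pi^\circ$ is the only greedy policy.

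By the cited result, there are a time $t_1$ and a history up to $t_1$ after which the evaluation iterates stay in $\mathcal N$ with positive probability. Start Algorithm 1 from the state, critic, trace and step size reached by that history. On this event it coincides with the evaluation of $\pi^\circ$ forever. The ergodic theorem then gives (c). ∎
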